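# How much can a regularization path vary? Dimension bounds for hierarchical variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularizing a monotone inclusion by a strongly monotone vector field produces a path that converges to the solution of a hierarchical variational inequality. We ask for which $p$ all such paths on an $n$-dimensional Hadamard manifold have finite $p$-variation. The inclusion is assumed to be solvable and maximal monotone with full domain. The regularizer is continuous, and no Lipschitz condition is imposed. We prove that the critical exponent depends only on $n$, and that it lies between $c\,n^{1/3}$ and $C\sqrt n\log(n+1)$ for absolute constants $c,C>0$. It is therefore unbounded, but of smaller order than the dimension. In Euclidean space, the lower bound already holds for linear regularizers. The exact order of growth is left open.

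**Mathematics Subject Classification** 49J40 · 47H05 · 47J22 · 53C20 · 15A60

## 1 Introduction

Let $\mathbb M$ be a Hadamard manifold of dimension $n$. Throughout, $A$ is a maximal monotone set-valued vector field with $D(A)=\mathbb M$, $B$ is a continuous monotone vector field, and $F$ is a continuous $\sigma$-strongly monotone vector field. We assume that $\mathbb S=(A+B)^{-1}(\mathbf 0)$ is nonempty. Ansari, Babu and Moin Uddin [3] studied the hierarchical variational inequality problem

$$\text{find }\bar x\in\mathbb S\text{ such that }\langle F(\bar x),\exp_{\bar x}^{-1}x\rangle\ge0,\quad\forall x\in\mathbb S,\tag{1}$$

by means of the regularized inclusion

$$\mathbf 0\in A(x_\alpha)+B(x_\alpha)+\alpha F(x_\alpha).\tag{2}$$

We call $(x_\alpha)_{0<\alpha\le1}$ a *regularization path*. For Lipschitz continuous $F$, they showed that $x_\alpha\to\bar x$ as $\alpha\to0$ and that $d(x_\alpha,x_\beta)\le\mu|\alpha-\beta|/\alpha$ for a constant $\mu$. This estimate degenerates at $\alpha=0$, so it does not limit how often the path moves by a given amount. To measure this, put

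$$V_p=\sup\Big\{\sum_{k}d^p(x_{\alpha_k},x_{\alpha_{k+1}}):1\ge\alpha_0>\dots>\alpha_N>0\Big\},$$

and define

$$p(\mathbb M)=\inf\{p\ge1:\ V_p<\infty\text{ for all }A,B,F\text{ as above}\}.$$

*Is $p(\mathbb M)$ finite, and how does it depend on $\mathbb M$?*

If $F$ is a gradient, then $V_2<\infty$ by a telescoping argument (Remark 3.2), although the path may have infinite length [20]. For related Browder-type paths, Körnlein [15] and Kohlenbach and Pinto [14] obtained rates of metastability that depend on a contraction modulus. Sums of increments have also been estimated for nested Galerkin approximations, by Feischl [8] and Gantumur [10] for linear problems and by Feischl and Niederkofler [9] for nonlinear ones. Their exponents depend on the conditioning of the problem. These results do not give one exponent for all regularizers.

We prove that

$$p(\mathbb M)=p(\mathbb R^n)\qquad\text{and}\qquad c\,n^{1/3}\le p(\mathbb R^n)\le C\sqrt n\,\log(n+1).\tag{3}$$

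Thus curvature has no effect on the exponent. A packing argument gives only an upper bound linear in $n$.

The main step is Theorem 4.3. It bounds the length of a sequence in the unit ball of $\mathbb R^m$ on whose ordered pairs a skew form of norm at most one is at least $\delta$. The closest result known to us is that of Alon, Lee, Shraibman and Vempala [2]: the least rank of an entrywise approximation, with fixed small error, to the $N\times N$ triangular sign matrix lies between the orders $\log^2N$ and $\log^3N$. In our setting the entries are not comparable to one another, and we need a bound that is polynomial in $1/\delta$. We have not closed the gap in (3), which parallels the gap in [2].

Section 2 collects the tools. In Sect. 3, we show that $p(\mathbb M)$ depends only on $n$. The upper bound is proved in Sect. 4, and the examples for the lower bound are constructed in Sect. 5.

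## 2 Tools from manifolds and matrix analysis

A vector field $F$ is $\sigma$-strongly monotone if

$$\langle F(x),\exp_x^{-1}y\rangle+\langle F(y),\exp_y^{-1}x\rangle\le-\sigma d^2(x,y),\quad\forall x,y\in\mathbb M.$$

For continuous $F$, this means that the distributional derivative of $\langle F(\gamma),\dot\gamma\rangle$ is at least $\sigma$ along every unit speed geodesic $\gamma$. Monotonicity is the case $\sigma=0$; for a set-valued field it is required of all values.

For a smooth map $\varphi:\mathbb M\to\mathbb R^n$ and the geodesic $\gamma:[0,1]\to\mathbb M$ from $x$ to $y$, Taylor's formula reads

$$\varphi(y)-\varphi(x)=d\varphi_x(\exp_x^{-1}y)+\int_0^1(1-t)\operatorname{Hess}\varphi(\dot\gamma,\dot\gamma)\,dt.\tag{4}$$

**Proposition 2.1** [19] *The map $\exp_x^{-1}$ is a nonexpansive diffeomorphism. The eigenvalues of the Hessian of $\frac12d^2(\cdot,y)$ at $x$ are at least $1$. They are at most $1+\kappa d^2(x,y)/3$ if the sectional curvatures along the geodesic from $y$ to $x$ are at least $-\kappa$.*

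**Proposition 2.2** [17]

(a) *A monotone vector field with full domain is maximal if and only if it has closed graph and convex values.*

(b) *A maximal and strongly monotone vector field with full domain has exactly one zero.*

(c) *The subdifferential of a finite geodesic convex function is maximal monotone with full domain.*

By (a) and (b), the inclusion (2) has a unique solution for each $\alpha>0$.

For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. We use $\|XY\|_1\le\|X\|_2\|Y\|_2$, and $\|X\|_1\le\sqrt m\,\|X\|_2$ for $m\times m$ matrices.

**Lemma 2.3**

(a) (Hilbert [11]) *For finitely many vectors $u_a,w_a$ indexed by integers,*
$$\Big|\sum_{a\ne b}\frac{\langle u_a,w_b\rangle}{b-a}\Big|\le\pi\Big(\sum_a\|u_a\|^2\Big)^{1/2}\Big(\sum_b\|w_b\|^2\Big)^{1/2}.$$

(b) (Golden–Thompson [6]) *For symmetric $X,Y$, we have $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.*

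(c) (Powers–Størmer [18]) *For positive semidefinite $X,Y$, we have $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$.*

(d) (Johnson–Lindenstrauss [12]) *Given $N\ge2$ vectors and $0<\varepsilon<1/2$, some linear map into $\mathbb R^m$, with $m\le C\varepsilon^{-2}\log N$, preserves their squared norms up to factors in $[1-\varepsilon,1+\varepsilon]$.*

For a probability measure $\mu$ on a finite set $S$, put $H(\mu|S)=\sum_i\mu_i\log(|S|\mu_i)\ge0$. Applying the log-sum inequality on a nonempty set $E\subseteq S$ and on its complement gives

$$\mu(E)\log(|S|/|E|)\le H(\mu|S)+\log2.\tag{5}$$

## 3 Regularization paths and ordered sequences

The first lemma adapts [3, Lemmas 3.14–3.16] to continuous $F$.

**Lemma 3.1** *The path is locally Lipschitz on $(0,1]$ and converges to the unique solution $\bar x$ of (1) as $\alpha\to0$. Moreover, $d(x_\alpha,\bar x)\le\|F(\bar x)\|/\sigma$, and for $\alpha\ge\beta$,*

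$$\langle F(x_\alpha),\exp_{x_\alpha}^{-1}x_\beta\rangle\ge0,\qquad\langle F(x_\beta),\exp_{x_\beta}^{-1}x_\alpha\rangle\le-\sigma d^2(x_\alpha,x_\beta).\tag{6}$$

*Proof* For $x^*\in\mathbb S$, the monotonicity of $A+B$ gives $\langle F(x_\alpha),\exp_{x_\alpha}^{-1}x^*\rangle\ge0$. Strong monotonicity then yields $d(x_\alpha,x^*)\le\|F(x^*)\|/\sigma$. Every cluster point at $\alpha=0$ lies in $\mathbb S$, since $A+B$ has closed graph, and it solves (1) by passage to the limit. Strong monotonicity makes this solution unique, so the path converges.

Let $\alpha>\beta$, and denote the two inner products in (6) by $a$ and $b$. We have $\alpha a+\beta b\ge0$ and $a+b\le-\sigma d^2(x_\alpha,x_\beta)$. Hence
$$(\alpha-\beta)a\ge\beta\sigma d^2(x_\alpha,x_\beta).$$
This implies (6) and, by the Cauchy–Schwarz inequality, the local Lipschitz property. $\square$

*Remark 3.2* If $F=\operatorname{grad}\phi$, then (6) gives $\phi(x_\beta)-\phi(x_\alpha)\ge\frac\sigma2d^2(x_\alpha,x_\beta)$. Thus $V_2<\infty$ for gradient regularizers in every dimension.

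**Definition 3.3** A convergent sequence $z_k\to z_\infty$ in $\mathbb R^n$ is *ordered by $f$* if $f$ is a continuous $\mathbb R^n$-valued map on an open ball about $z_\infty$ containing the sequence and, for some $c>0$,

$$\langle f(z)-f(z'),z-z'\rangle\ge c\|z-z'\|^2,\qquad\langle f(z_k),z_l-z_k\rangle\ge c\|z_l-z_k\|^2\tag{7}$$

for all $z,z'$ in the ball and all $k<l$.

Fix $o\in\mathbb M$ and identify $T_o\mathbb M$ with $\mathbb R^n$. For $e\in\mathbb R^n$, the map
$$\varphi(x)=\exp_o^{-1}x+d^2(o,x)\,e$$
is a chart near $o$, with $d\varphi_o=I$ and $\operatorname{Hess}\varphi_o(\xi,\xi)=2\|\xi\|^2e$. Continuous vector fields $F$ near $o$ correspond to continuous maps $f$ near $0$ through $F(x)=(d\varphi_x)^*f(\varphi(x))$. As $x,y\to o$, we have $\|\varphi(y)-\varphi(x)\|=(1+o(1))d(x,y)$, and (4) gives

$$\langle f(\varphi(x)),\varphi(y)-\varphi(x)\rangle=\langle F(x),\exp_x^{-1}y\rangle+\big(\langle F(o),e\rangle+o(1)\big)d^2(x,y).\tag{8}$$

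**Proposition 3.4** *If a regularization path on $\mathbb M$ has $V_p=\infty$ for some $p\ge1$, then some ordered sequence in $\mathbb R^n$ satisfies $\sum_k\|z_{k+1}-z_k\|^p=\infty$.*

*Proof* The path is bounded, and it is Lipschitz on each $[\beta,1]$. Its $p$-variation is therefore infinite on each $(0,\beta]$. By concatenation, we find $\alpha_k\downarrow0$ with $\sum_kd^p(x_{\alpha_k},x_{\alpha_{k+1}})=\infty$.

Since the path is not constant, Lemma 3.1 shows that $F(\bar x)\ne\mathbf 0$. Take $o=\bar x$ and choose $e$ with $\langle F(o),e\rangle=\sigma/4$. By (8), strong monotonicity and (6), a tail of $z_k=\varphi(x_{\alpha_k})$ satisfies (7) on a small ball, with $c=\sigma/8$. $\square$

**Proposition 3.5** *Let $(z_k)$ be ordered by $f$ in $\mathbb R^n$, with $z_{k+1}\ne z_k$ for all $k$, and let $o\in\mathbb M$. Then there are a finite geodesic convex function $g$, a continuous strongly monotone vector field $F$, and $\alpha_k\downarrow0$ such that, for $A=\partial g$ and $B=\mathbf 0$, we have $o\in\mathbb S$ and*
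$$x_{\alpha_k}=\exp_o(z_k-z_\infty)\quad\text{for all large }k.$$
*If $f$ is smooth, so is $F$.*

*Proof* Translate so that $z_\infty=0$. Put $\varphi=\exp_o^{-1}$, $y_k=\exp_oz_k$, $F_0=(d\varphi)^*(f\circ\varphi)$, and
$$q_k(x)=\tfrac c2\|\varphi(x)-z_k\|^2-\langle f(z_k),\varphi(x)-z_k\rangle.$$
Let $U_\rho$ be the open ball of radius $\rho$ about $o$. For small $\rho$, the field $F_0$ is $c/2$-strongly monotone on $U_{4\rho}$, by (8) with $e=0$. Since $\operatorname{Hess}\varphi_o=0$ and the vectors $z_k,f(z_k)$ are bounded, we may also assume that all $q_k$ are convex on $U_{4\rho}$. Discard finitely many terms so that every $y_k$ lies in $U_\rho$.

Let $\chi:\mathbb M\to[0,1]$ be smooth, equal to $1$ on $U_{2\rho}$, and supported in $U_{3\rho}$. Let $\psi$ be smooth, convex and nondecreasing, with $\psi=0$ on $[0,\rho^2]$ and $\psi'\ge1$ on $[4\rho^2,\infty)$. For $\Lambda>0$, the function $\Psi=\Lambda\psi(d^2(o,\cdot))$ is convex, vanishes on $U_\rho$, and has Hessian at least $2\Lambda$ outside $U_{2\rho}$.

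Along unit speed geodesics, the derivative of $\langle\chi F_0,\dot\gamma\rangle$ is at least $\frac c2\chi-\|\operatorname{grad}\chi\|\|F_0\|$. Hence, for large $\Lambda$, the field
$$F=\chi F_0+\operatorname{grad}\Psi$$
is $c/2$-strongly monotone on $\mathbb M$. The functions $\chi q_k$ have uniformly bounded Hessians, so for large $\Lambda$ all the functions $\chi q_k+\Psi$ are also convex on $\mathbb M$.

For $l>k$, (7) gives
$$\langle f(z_{k+1}),z_l-z_k\rangle\ge\langle f(z_{k+1}),z_{k+1}-z_k\rangle\ge c\|z_{k+1}-z_k\|^2>0.$$
Thus $\delta_k=\frac c2\inf_{l>k}\|z_l-z_k\|^2$ is positive. By (7), the convex function $g_k=\delta_k+\chi q_k+\Psi$ satisfies
$$g_k(y_k)=\delta_k,\quad\operatorname{grad}g_k(y_k)=-F(y_k),\quad g_k(y_l)\le0\ \ (l>k),\quad g_k(o)\le0.$$
Choose $\alpha_k\le1$ decreasing to zero so fast that $\alpha_kg_k(y_j)\le\alpha_j\delta_j$ for all $j<k$. Then
$$g=\max\{0,\sup_k\alpha_kg_k\}$$
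is finite and convex, and $o$ minimizes it. Also $g\ge\alpha_kg_k$, with equality at $y_k$. Therefore $-\alpha_kF(y_k)\in\partial g(y_k)$, that is, $y_k=x_{\alpha_k}$. $\square$

*Remark 3.6* If $\mathbb M=\mathbb R^n$ and $f$ is strongly monotone on all of $\mathbb R^n$, we can take $o=z_\infty$, $\chi=1$ and $\Psi=0$. Then $F=f$.

**Theorem 3.7** *For $p\ge1$, the following are equivalent:*

(a) *every regularization path on $\mathbb M$ has $V_p<\infty$;*

(b) *every ordered sequence in $\mathbb R^n$ has $\sum_k\|z_{k+1}-z_k\|^p<\infty$.*

*In particular, $p(\mathbb M)=p(\mathbb R^n)$.*

*Proof* Proposition 3.4 shows that (b) implies (a). If (b) fails, delete consecutive repetitions from a counterexample and apply Proposition 3.5. Since $\exp_o$ does not decrease distances, (a) fails. $\square$

## 4 A sublinear bound for the exponent

We first study vectors $v_1,\dots,v_N$ in the closed unit ball of $\mathbb R^m$, where $m\ge2$. For a probability measure $\mu$ on the indices, let $\bar v_\mu$ and $\Sigma_\mu$ be the mean and covariance of these vectors. Note that $\operatorname{tr}\Sigma_\mu\le1$.

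The next lemma uses matrix multiplicative weights [5], much as in the learning of quantum states [1].

**Lemma 4.1** *Let $0<\eta<1$ and $T\ge1$. There is a set $S\subseteq\{1,\dots,N\}$ with $|S|\ge N\exp(-C_\eta T\log m)$ such that*
$$\|\bar v_\mu-\bar v_\nu\|\le\eta,\qquad\|\Sigma_\mu-\Sigma_\nu\|_1\le\eta$$
*for all probability measures $\mu,\nu$ on $S$ with $H(\mu|S),H(\nu|S)\le T$. Here $C_\eta$ depends only on $\eta$.*

*Proof* Put $t=\eta/72$ and $\theta=e^{-2T/t}$, and consider the unit vectors
$$u_i=2^{-1/2}\big(v_i,\,1,\,\sqrt{1-\|v_i\|^2}\big)\in\mathbb R^{m+2}.$$
Start with $S_0=\{1,\dots,N\}$ and $Y_0=0$. Given $S_k$ and $Y_k$, let $\rho_k=e^{tY_k}/\operatorname{tr}e^{tY_k}$. Suppose that, for some orthogonal projection $P_k$, the set
$$\{i\in S_k:\langle P_ku_i,u_i\rangle>\operatorname{tr}(P_k\rho_k)+2t\}$$
has at least $\theta|S_k|$ elements. Then call this set $S_{k+1}$ and put $Y_{k+1}=Y_k+P_k$. If there is no such projection, stop.

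We have $e^{tP}=I+(e^t-1)P$ for a projection $P$, and $e^t-1\le t+t^2$. Hence Lemma 2.3(b) gives
$$\log\operatorname{tr}e^{tY_k}\le\log(m+2)+t\sum_{j<k}\operatorname{tr}(P_j\rho_j)+kt^2.$$
For any $i\in S_k$, the left side is at least
$$t\langle Y_ku_i,u_i\rangle\ge t\sum_{j<k}\operatorname{tr}(P_j\rho_j)+2kt^2.$$
So the process stops after at most $t^{-2}\log(m+2)$ steps. Let $S$ and $\rho$ be the final set and matrix. Then $S$ has the required size.

Suppose that $H(\mu|S)\le T$, and put $M_\mu=\sum_i\mu_iu_iu_i^{\top}$. By (5), every set with fewer than $\theta|S|$ elements has $\mu$-measure at most $t$. The stopping rule therefore gives $\operatorname{tr}(P(M_\mu-\rho))\le3t$ for every orthogonal projection $P$. Both matrices have trace one, so $\|M_\mu-\rho\|_1\le6t$.

It follows that $\|2M_\mu-2M_\nu\|_1\le24t$. The first and second moments of the $v_i$ under $\mu$ are blocks of $2M_\mu$. Hence the means differ by at most $24t$, and the covariances by at most $72t$ in trace norm. $\square$

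We now show that an ordered family has a large subfamily on which the skew form can be halved. Testing a triangular sign pattern against the Hilbert matrix is classical [16]. The exchange of entropy for covariance is inspired by Eldan [7].

**Lemma 4.2** *Let $J$ be skew-symmetric with $\|J\|\le1$, and suppose that $\langle Jv_i,v_j\rangle\ge0$ for $i<j$. Then there are an index set $I$ with*
$$|I|\ge N\exp(-C\sqrt m\log m),$$
*a skew-symmetric $J'$ with $\|J'\|\le1$, and vectors $v_i'$ in the unit ball of $\mathbb R^m$, such that*
$$\langle Jv_i,v_j\rangle=\tfrac12\langle J'v_i',v_j'\rangle,\quad\forall i,j\in I.$$
*The constant $C$ is absolute.*

*Proof* Set
$$\eta=\frac1{576},\qquad\ell=\lceil e^{\sqrt m}\rceil,\qquad\lambda=\frac\eta{3m},\qquad T=\frac{36\pi\sqrt m}{\eta}+\log(4\ell),$$
and take $S$ from Lemma 4.1. Note that $T=O(\sqrt m)$. If $|S|<2\ell$, a singleton $I$ suffices. Otherwise, split $S$ into consecutive blocks $S_1,\dots,S_{2\ell}$, each with at least $|S|/(4\ell)$ elements.

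*Step 1: the means of different blocks pair weakly.* Let $\mathbb E$ denote the average over pairs $(a,b)$ in $\{1,\dots,2\ell\}$, with $a$ odd and $b$ even, with weights $1/(Z|a-b|)$. The normalizing constant satisfies
$$Z=\sum_{h<2\ell,\ h\text{ odd}}\frac{2\ell-h}{h}\ge\frac\ell2\log\ell.$$
Let $\mu_a$ be any probability measures on the blocks $S_a$, with means $\bar v_a$ and covariances $\Sigma_a$. Since $\langle J\bar v_a,\bar v_b\rangle\ge0$ for $a<b$, Lemma 2.3(a) gives

$$\math E\,|\langle J\bar v_a,\bar v_b\rangle|\le\frac1{2Z}\sum_{a\ne b}\frac{\langle J\bar v_a,\bar v_b\rangle}{b-a}\le\frac{\pi\ell}{Z}\le\frac{2\pi}{\sqrt m}.\tag{9}$$

*Step 2: a variational choice of the measures.* Write $H_a=H(\mu_a|S_a)$, and choose $\mu_1,\dots,\mu_{2\ell}$ to maximize
$$\mathbb E\big[\langle J\bar v_a,\bar v_b\rangle-\lambda(H_a+H_b)\big].$$
A maximizer exists by compactness. All its masses are positive, because the derivative of $s\log s$ tends to $-\infty$ at zero. Comparing with the uniform measures and using (9), we obtain

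$$\mathbb E(H_a+H_b)\le\frac{4\pi}{\lambda\sqrt m}.\tag{10}$$

Given vectors $\xi_a$, multiply each mass $\mu_a(i)$ by $1+s\langle\xi_a,v_i-\bar v_a\rangle$. For small $|s|$ this gives probability measures. The mean $\bar v_a$ changes by $s\Sigma_a\xi_a$, and the second derivative of $H_a$ at $s=0$ is $\langle\Sigma_a\xi_a,\xi_a\rangle$. The second-order condition at the maximum is therefore
$$2\,\mathbb E\langle J\Sigma_a\xi_a,\Sigma_b\xi_b\rangle\le\lambda\,\mathbb E\big[\langle\Sigma_a\xi_a,\xi_a\rangle+\langle\Sigma_b\xi_b,\xi_b\rangle\big].$$
Take $\xi_a=e_k$ for odd $a$ and $\xi_b=Je_k$ for even $b$, and sum over an orthonormal basis $(e_k)$. The result is

$$\mathbb E\,\|\Sigma_b^{1/2}J\Sigma_a^{1/2}\|_2^2\le\lambda.\tag{11}$$

By Markov's inequality, there is a pair $(a,b)$ for which the quantities averaged in (10) and (11) are both at most three times the stated bounds. For this pair,
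$$H(\mu_a|S),\,H(\mu_b|S)\le T,\qquad\|\Sigma_b^{1/2}J\Sigma_a^{1/2}\|_1\le\sqrt{3\lambda m}=\sqrt\eta.$$

*Step 3: return to the uniform measure.* Let $\bar v$ and $\Sigma$ be the mean and covariance of the uniform measure on $S$. By Lemmas 4.1 and 2.3(c), both $\Sigma_a^{1/2}$ and $\Sigma_b^{1/2}$ are within $\sqrt\eta$ of $\Sigma^{1/2}$ in Hilbert–Schmidt norm. All three matrices have Hilbert–Schmidt norm at most one. Hence

$$\|\Sigma^{1/2}J\Sigma^{1/2}\|_1\le3\sqrt\eta.\tag{12}$$

For a unit vector $\xi$, consider the measure with density $1+\frac12\langle\xi,v_i-\bar v\rangle\in[0,2]$ relative to the uniform one. It has $H(\,\cdot\,|S)\le\log2$ and mean $\bar v+\frac12\Sigma\xi$. Lemma 4.1 thus gives $\|\Sigma\|\le2\eta$.

*Step 4: a new factorization.* The matrix $Q=(\langle Jv_i,v_j\rangle)_{i,j\in S}$ satisfies
$$Q_{ij}=\langle J(v_i-\bar v),v_j-\bar v\rangle+\langle J\bar v,v_j-\bar v\rangle-\langle J\bar v,v_i-\bar v\rangle.$$
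The first term defines a matrix of trace norm $|S|\,\|\Sigma^{1/2}J\Sigma^{1/2}\|_1$. Each of the other two has rank at most one and trace norm at most $|S|\,\|\Sigma\|^{1/2}$. By (12),
$$\|Q\|_1\le6\sqrt\eta\,|S|=|S|/4.$$

Since $Q$ is skew-symmetric of rank at most $m$, we can write
$$Q=\sum_{k\le m/2}s_k(g_kh_k^\top-h_kg_k^\top),$$
where the $g_k,h_k$ are orthonormal, $s_k>0$, and $2\sum_ks_k=\|Q\|_1$. Let $v_i'$ have the coordinates $\sqrt{2s_k}\,g_k(i)$ and $\sqrt{2s_k}\,h_k(i)$, padded by zeros. Let $J'$ be the corresponding standard skew matrix. Then
$$Q_{ij}=\tfrac12\langle J'v_i',v_j'\rangle,\qquad\sum_{i\in S}\|v_i'\|^2=2\|Q\|_1\le|S|/2.$$
The set $I=\{i\in S:\|v_i'\|\le1\}$ contains at least half of $S$. $\square$

**Theorem 4.3** *Let $m\ge2$, let $J$ be skew-symmetric with $\|J\|\le1$, and let $0<\delta\le1$. If $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^m$ and $\langle Jv_i,v_j\rangle\ge\delta$ for all $i<j$, then*
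$$N\le(2/\delta)^{C\sqrt m\log m},$$
*where $C$ is an absolute constant.*

*Proof* Apply Lemma 4.2 successively $k=\lfloor\log_2(2/\delta)\rfloor$ times. On the remaining indices, $|\langle Jv_i,v_j\rangle|\le2^{-k}<\delta$. So only one index remains, and $N\le\exp(Ck\sqrt m\log m)$. $\square$

We can now count the large steps of a regularization path. The curvature enters only through the prefactor.

**Theorem 4.4** *There is an absolute constant $C$ such that the following holds with $q_n=C\sqrt n\log(n+1)$. Suppose that $\|F(x_\alpha)\|\le\sigma R$ for $0<\alpha\le1$, and that the sectional curvatures are at least $-\kappa$ on the closed ball of radius $2R$ about $\bar x$. Then, for every decreasing sequence $(\alpha_k)$ in $(0,1]$ and every $0<\varepsilon\le R$,*

$$\#\{k:d(x_{\alpha_k},x_{\alpha_{k+1}})>\varepsilon\}\le C(n,\kappa R^2)\,(R/\varepsilon)^{q_n}.\tag{13}$$

*Consequently, every regularization path on $\mathbb M$ has $V_p<\infty$ for all $p>q_n$.*

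*Proof* After rescaling the metric and $F$, we may assume that $\sigma=R=1$. By Lemma 3.1, the path lies in the closed unit ball about $\bar x$.

Let $k<l$ be indices counted in (13), and put $x=x_{\alpha_{k+1}}$. Proposition 2.1 and (6) give

$$d(x_{\alpha_k},x_{\alpha_l})\ge\langle F(x),\exp_x^{-1}x_{\alpha_l}-\exp_x^{-1}x_{\alpha_k}\rangle\ge\varepsilon^2.\tag{14}$$

Choose $s\in(0,1]$, depending only on $n$ and $\kappa$, with $\sqrt n\,\kappa s\le1/6$. By volume comparison, the unit ball about $\bar x$ is covered by at most $C(n,\kappa)$ closed balls of radius $s$ whose centers lie in it. Let $U$ be one of them, with center $o$. List the counted points $x_{\alpha_k}$ in $U$, in their order, as $y_1,\dots,y_N$.

We use almost linear coordinates, in the spirit of [13]. For an orthonormal basis $(e_r)$ of $T_o\mathbb M$, define $\varphi=(\varphi_1,\dots,\varphi_n)$ by
$$\varphi_r(x)=\frac{d^2(x,o)-d^2(x,\exp_o(se_r))+s^2}{2s}.$$
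Then $\varphi(o)=0$ and $d\varphi_o$ is an isometry. Proposition 2.1 gives $\|\operatorname{Hess}\varphi_r\|\le\frac43\kappa s$ on $U$, so $\|\operatorname{Hess}\varphi\|\le\frac14$ there. Hence $d\varphi$ is within $\frac14$ of an isometry throughout $U$.

Put $z_i=\varphi(y_i)$, and define $f_i$ by $(d\varphi_{y_i})^*f_i=F(y_i)$. Then $\|z_i\|,\|f_i\|\le2$, and (4) yields
$$\big|\langle f_i,z_j-z_i\rangle-\langle F(y_i),\exp_{y_i}^{-1}y_j\rangle\big|\le\tfrac14d^2(y_i,y_j).$$
Together with (6) and (14), this gives
$$\langle f_i+f_j,z_j-z_i\rangle\ge\tfrac12d^2(y_i,y_j)\ge\tfrac12\varepsilon^4,\qquad i<j.$$
The vectors
$$v_i=\tfrac15\big((f_i,1),\,(z_i,\langle f_i,z_i\rangle)\big)\in\mathbb R^{n+1}\times\mathbb R^{n+1}$$
lie in the unit ball. With $J(u,u')=(-u',u)$, they satisfy
$$\langle Jv_i,v_j\rangle=\tfrac1{25}\langle f_i+f_j,z_j-z_i\rangle\ge\varepsilon^4/50,\qquad i<j.$$
Theorem 4.3 with $m=2n+2$ bounds $N$. Summing over the balls proves (13).

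For any given path, suitable $R$ and $\kappa$ exist by continuity and compactness. All steps have length at most $R$, by (6). Grouping them by dyadic size gives
$$V_p\le C(n,\kappa R^2)\,R^p\sum_{j\ge0}2^{-jp}2^{(j+1)q_n},$$
which is finite for $p>q_n$. $\square$

## 5 Examples with large variation

In this section, $J(u,u')=(-u',u)$ on $\mathbb R^m\times\mathbb R^m$. The first lemma is a skew-symmetric form of the known $O(\log^3N)$ approximation of the triangular sign matrix [2].

**Lemma 5.1** *For every integer $K\ge1$, there are $m\le CK^3$ and $w_1,\dots,w_{2^K}\in\mathbb R^{2m}$ such that*
$$1\le\langle Jw_a,w_b\rangle\le3,\qquad a<b.$$

*Proof* Identify the indices with binary strings of length $K$, in lexicographic order. Take orthonormal vectors $e_s$ indexed by the strings of length less than $K$. Let $u_a$ be the sum of the $e_s$ for which $s0$ is a prefix of $a$. Let $u_a'$ be the sum of those for which $s1$ is a prefix of $a$. Then $\|u_a\|^2,\|u_a'\|^2\le K$, and $\langle u_a,u_b'\rangle$ equals $1$ if $a<b$ and $0$ otherwise.

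Apply Lemma 2.3(d) to the vectors $u_a\pm u_b'$, with $\varepsilon=1/(4K)$. By polarization, the resulting map $\Pi$ changes each $\langle u_a,u_b'\rangle$ by at most $1/4$. Take $w_a=\sqrt2\,(\Pi u_a,\Pi u_a')$. $\square$

We iterate this configuration to obtain a self-similar subset of a Heisenberg group. It satisfies a cone condition like that of the vertical curves of Antonelli and Young [4], who constructed such curves of dimension greater than two.

**Proposition 5.2** *Let $K$ and $m$ be as in Lemma 5.1, and let $1\le p<K/5$. Then some sequence in $\mathbb R^{2m+1}$, ordered by a strongly monotone linear map, satisfies $\sum_k\|z_{k+1}-z_k\|^p=\infty$.*

*Proof* Let $r=1/32$. For infinite words $\mathbf a=(a_0,a_1,\dots)$ with letters in $\{1,\dots,2^K\}$, define
$$X(\mathbf a)=\sum_{k\ge0}r^kw_{a_k},\qquad h(\mathbf a)=-\sum_{k<l}r^{k+l}\langle Jw_{a_k},w_{a_l}\rangle,$$
$$\omega(\mathbf a,\mathbf b)=h(\mathbf b)-h(\mathbf a)+\langle JX(\mathbf a),X(\mathbf b)\rangle.$$
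Let $\mathbf a'$ denote $\mathbf a$ without its first letter. Then
$$X(\mathbf a)=w_{a_0}+rX(\mathbf a'),\qquad h(\mathbf a)=r^2h(\mathbf a')-r\langle Jw_{a_0},X(\mathbf a')\rangle.$$
It follows that $\omega(\mathbf a,\mathbf b)=r^2\omega(\mathbf a',\mathbf b')$ whenever $a_0=b_0$.

Since $(1-r)^{-2}-1<1/15$, we have $|h|\le1/10$. If $a_0<b_0$, the same estimate gives $\langle JX(\mathbf a),X(\mathbf b)\rangle\ge4/5$. In that case $\omega(\mathbf a,\mathbf b)\ge3/5$, and $\|X(\mathbf b)-X(\mathbf a)\|$ is bounded below, because $X$ is bounded and $J$ is skew-symmetric.

Now suppose that $\mathbf a$ and $\mathbf b$ first differ at position $k$, with $a_k<b_k$. Write $\Delta$ for increments from $\mathbf a$ to $\mathbf b$. By scaling, there are $c_0,C_0>0$, independent of the words, such that

$$\omega(\mathbf a,\mathbf b)\ge\tfrac12r^{2k},\qquad c_0r^k\le\|\Delta X\|\le C_0r^k,\qquad|\Delta h|\le C_0r^k.\tag{15}$$

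The last bound follows from $\Delta h=\omega(\mathbf a,\mathbf b)-\langle JX(\mathbf a),\Delta X\rangle$ and $|\omega(\mathbf a,\mathbf b)|=O(r^{2k})$.

Put $\tau=6C_0^2$ and define
$$y=\sqrt{Y^2+2\tau h-\|X\|^2},\qquad z=(X,y),\qquad f(X,y)=(X+\tau JX,\ y).$$
The linear map $f$ is $1$-strongly monotone. By (15), for a sufficiently large constant $Y$ we have $|\Delta y|\le C_0r^k$, and so $\|\Delta z\|^2\le2C_0^2r^{2k}$. Since $\|z\|^2=Y^2+2\tau h$,

$$\langle f(z(\mathbf a)),\Delta z\rangle=\tau\,\omega(\mathbf a,\mathbf b)-\tfrac12\|\Delta z\|^2\ge\|\Delta z\|^2.\tag{16}$$

For each $j\ge0$, consider the words that consist of $j$ copies of the largest letter, the letter $1$, any $n_j$ letters, and then only $1$'s. List all these words in lexicographic order. Their images under $z$ converge, and (16) shows that they form a sequence ordered by $f$. By (15), the $j$th group contributes at least
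$$(2^{Kn_j}-1)\,c_0^p\,2^{-5p(j+n_j)}$$
to the sum of the $p$th powers of the increments. Since $5p<K$, we can choose $n_j$ so that this exceeds $1$ for every $j$. $\square$

**Theorem 5.3** *There are absolute constants $c,C>0$ such that every Hadamard manifold $\mathbb M$ of dimension $n\ge1$ satisfies*
$$c\,n^{1/3}\le p(\mathbb M)=p(\mathbb R^n)\le C\sqrt n\log(n+1).$$
*For $1\le p<c\,n^{1/3}$, there is a path on $\mathbb M$ with $V_p=\infty$ for which $A$ is a subdifferential, $B=\mathbf 0$, and $F$ is smooth. If $\mathbb M=\mathbb R^n$, then $F$ can be taken linear.*

*Proof* The equality is Theorem 3.7, and the upper bound is Theorem 4.4.

For large $n$, choose $K$ of order $n^{1/3}$ so that $2m+1\le n$ in Lemma 5.1. Place the sequence of Proposition 5.2 in $\mathbb R^n$, extending $f$ by the identity on the remaining coordinates. Proposition 3.5 and Remark 3.6 give the required paths. The finitely many remaining dimensions are covered by decreasing $c$, since $p(\mathbb M)\ge1$. $\square$

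*Remark 5.4* The Euclidean examples satisfy all the hypotheses on $A$, $B$ and $F$ in [3, Theorem 4.3], including the global Lipschitz continuity of $F$. Hence, even under those hypotheses, no exponent works in all dimensions. On a curved manifold we claim only that $F$ is smooth, and hence Lipschitz on bounded sets.
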